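# Minimax Estimation of Rényi Entropies and Power Functionals of Densities That May Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for estimating $\int f_1^{\alpha_1}\cdots f_m^{\alpha_m}$ from samples of $\beta$-Hölder densities on $[0,1]^d$. This family covers the Rényi and Tsallis entropies. Existing sharp results either require integer exponents or restrict how the densities approach zero. We assume neither. For all positive exponents, all $\beta>0$ and all $d$, the minimax root mean squared error has exact order

$$
n^{-1/2}+n^{-\frac{4\beta}{4\beta+d}}+\Big(n^{-\frac{\beta}{\beta+d}}(\log n)^{-\frac{\beta+2d}{\beta+d}}\Big)^{\alpha_*},
$$

where $\alpha_*$ is the smallest non-integer exponent. Zeros of the densities therefore slow down estimation exactly when $\alpha_*$ lies below a critical order, which is always less than $4$. The main tool is a confidence band that narrows where the density is small. Pointwise adaptation of this kind can fail when $\beta>2$, and we show that it holds in a weak-type sense for every $\beta$.

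## 1 Introduction

Rényi entropies and related divergences are used in independent subspace analysis, robust model fitting and learning on distributions (Pál et al., 2010; Basu et al., 1998; Krishnamurthy et al., 2014). Most of these quantities are simple functions of *power functionals*

$$
T(f_1,\dots,f_m)=\int f_1^{\alpha_1}\cdots f_m^{\alpha_m},\tag{1}
$$

which must be estimated from samples. For instance, the Rényi entropy of order $\alpha\ne1$ is $H_\alpha(f)=(1-\alpha)^{-1}\log\int f^\alpha$.

Two separate theories bear on this problem. The first treats smooth integrands. It corrects a plug-in estimator by a Taylor expansion and leads to the rate $n^{-1/2}+n^{-4\beta/(4\beta+d)}$ (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). It applies to (1) when the exponents are integers or the densities are bounded below. The second handles a singular integrand by best polynomial approximation. Han et al. (2020) used it for the Shannon entropy of a density that may vanish, but their upper bound needs nonnegative kernels, and hence $\beta\le2$.

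A non-integer exponent larger than one falls between the two theories. The singularity at zero is then mild, so it competes with the error in the bulk of the density, and an optimal estimator must be accurate at every density level. For the related problem of estimating $L_p$ norms of a density on $\mathbb R^d$, Goldenshluger and Lepski (2022a,b) prove lower bounds for all $p>1$ but construct optimal estimators only for integer $p$.

This leaves the following question. *What is the minimax rate for a Rényi entropy of non-integer order when the density is only assumed to be smooth?* We answer it for every functional of the form (1), including the logarithmic factor. Our estimator rests on two constructions. One is a confidence band whose width adapts to the local size of the density for arbitrary smoothness. The other estimates polynomials of the residual inside this band, with degree up to order $\log n$.

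Section 2 fixes the setting, Section 3 states the rate, and Section 4 builds the estimator. Sections 5 and 6 discuss earlier work and open questions. Section 7 contains the proofs, and three supporting lemmas appear in Appendix A.

## 2 Background

### 2.1 Notations

Let $\mathcal X=[0,1]^d$, and let $|E|$ be the Lebesgue measure of $E$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\beta$, $d$, the exponents and the radius $B$ defined below. The sample size $n$ is assumed large. We write

$$
L=\log n,\qquad \Lambda=\frac Ln,\qquad \gamma=1+\frac d\beta,\qquad \lambda=\Lambda^{1/\gamma},\qquad \sigma=\frac{4\beta}{4\beta+d}=\frac4{\gamma+3}.
$$

Let $\mathcal Q_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$, and let $Q_j(x)$ be the cube containing $x$. Put $b_j=2^{-\beta j}$, so that $2^{jd}=b_j^{1-\gamma}$.

### 2.2 Hölder densities and minimax risk

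Let $\ell=\lceil\beta\rceil-1$. The class $\mathcal H=\mathcal H(\beta,B)$ consists of probability densities on $\mathcal X$ whose derivatives of orders $0,\dots,\ell$ are bounded by $B$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$.

Let $\mathcal P$ be the space of polynomials of degree at most $\ell$, and let $D=\dim\mathcal P$. By Taylor's theorem, for each $f\in\mathcal H$ and $Q\in\mathcal Q_j$ there is $p_Q\in\mathcal P$ with

$$
|f-p_Q|\le C_0b_j\quad\text{on }Q.\tag{2}
$$

We observe $n$ independent draws from each of $f_1,\dots,f_m$, and the $m$ samples are independent. The minimax risk is

$$
R_n=\inf_{\widehat T}\ \sup_{f_1,\dots,f_m\in\mathcal H}\big(\mathbb E(\widehat T-T)^2\big)^{1/2}.
$$

### 2.3 Best polynomial approximation

Let $\mathcal E_J(\alpha)$ be the error of best uniform approximation of $u^\alpha$ on $[0,1]$ by polynomials of degree at most $J$. We use three classical facts.

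- **(F1)** If $\alpha>0$ is not an integer, then $\mathcal E_J(\alpha)\asymp J^{-2\alpha}$ (Bernstein, 1938).
- **(F2)** There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same first $J$ moments and with $\int u^\alpha\,d(\nu_1-\nu_0)=2\mathcal E_J(\alpha)$. This is the dual form of best approximation (Lepski et al., 1999; Wu and Yang, 2016).
- **(F3)** Suppose a polynomial of degree $J$ is bounded by $1$ on an interval of half-length $h$. For any $u_0$ in that interval, its coefficients in powers of $(u-u_0)/h$ are at most $5^J$ in absolute value. This follows from Bernstein's growth bound on ellipses and Cauchy's estimate.

## 3 Minimax Rate of Power Functionals

Fix $\alpha_1,\dots,\alpha_m>0$, excluding the trivial case $m=1$, $\alpha_1=1$. Let $I=\{i:\alpha_i\notin\mathbb N\}$ and $\alpha_*=\min_{i\in I}\alpha_i$. Define

$$
\psi_n=n^{-1/2}+n^{-\sigma}+(\lambda/L^2)^{\alpha_*},
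$$

where the last term is omitted if $I$ is empty.

**Theorem 3.1 (Minimax rate).** *For every $\beta>0$ and $d\ge1$ there is $B_0=B_0(\beta,d)$ such that, for all $B\ge B_0$,*

$$
R_n\asymp\psi_n .
$$

*The upper bound holds for every $B\ge1$.*

The two bounds are proved in Sections 7.3 and 7.4. Some condition on $B$ is needed for the lower bound, since a small radius keeps the densities away from zero. For a single density we obtain the following phase diagram, proved in Section 7.5.

**Corollary 3.1 (Rényi entropy).** *Let $\alpha>0$ be a non-integer, let $B\ge B_0$, and put*

$$
\alpha_c=\min\Big\{\frac{\beta+d}{2\beta},\ \frac{4(\beta+d)}{4\beta+d}\Big\}.
$$

*The minimax root mean squared error for $H_\alpha$ over $\mathcal H$ has exact order*

$$
\begin{cases}
n^{-\frac{\alpha\beta}{\beta+d}}(\log n)^{-\frac{\alpha(\beta+2d)}{\beta+d}}&\text{if }\alpha<\alpha_c,\\[2pt]
n^{-\frac{4\beta}{4\beta+d}}&\text{if }\alpha\ge\alpha_c\text{ and }\beta<d/4,\\[2pt]
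n^{-1/2}&\text{if }\alpha\ge\alpha_c\text{ and }\beta\ge d/4.
\end{cases}
$$

**Remark 3.1 (When zeros matter).** For non-integer $\alpha$, the parametric rate is attainable if and only if $\beta\ge d/4$ and $(2\alpha-1)\beta\ge d$. Order $3/2$ thus requires $\beta\ge d/2$, while every order $\alpha\ge5/2$ requires only $\beta\ge d/4$. Since $\alpha_c<4$, integer and non-integer orders above $4$ always have the same rate.

**Remark 3.2 (Several densities).** The case $m=2$ is the functional $\int f^{\alpha_1}g^{\alpha_2}$ of Krishnamurthy et al. (2014), here with positive exponents and without their lower bound on the densities. The theorem also gives upper bounds for linear combinations of such functionals, including density power divergences.

## 4 Construction of the Estimator

For each density $f$ we use two independent samples of size $n$ and an independent Poisson process of intensity $nf$. These can be generated from $4n$ observations, except on an event of probability $e^{-cn}$. This costs only a constant factor, because $T$ is bounded, we clip the final estimate to its range, and $\psi_{4n}\asymp\psi_n$.

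We also split Poisson processes into independent ones by random thinning. Taking a conditional expectation removes this randomization without increasing the risk.

### 4.1 A band that adapts to low density

Consider a kernel estimator with bias $\delta$ in a region where $f\lesssim a$. Its squared stochastic error, at confidence $1-n^{-C}$, is about $a\Lambda\delta^{1-\gamma}$. Balancing bias and noise suggests the width $(a\Lambda)^{1/(\gamma+1)}$. The next result attains this width in a weak-type sense.

**Proposition 4.1 (Adaptive band).** *Fix $\kappa\in(0,\beta)$. From the two samples one can construct, for almost every $x$, a value $\hat f(x)\in[0,B]$, an integer $j(x)$, and kernels $W^{(k)}(x,\cdot)$, $k\ge0$, supported in $Q_{j(x)}(x)$. The width $\delta(x)=b_{j(x)}$ satisfies*

$$
\lambda\le\delta(x)\le2^\beta\Lambda^{1/(\gamma+1)} .
$$

*There is $A=A(\beta,d,B,\kappa)\ge1$ such that, for each $f\in\mathcal H$, the following hold with probability at least $1-2n^{-2}$.*

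*(i) For almost every $x$, $\ |\hat f(x)-f(x)|\le A\delta(x)$.*

*(ii) For almost every $x$ and all $k\ge0$,*

$$
\Big|\int W^{(k)}(x,y)f(y)\,dy-f(x)\Big|\le A\delta(x)2^{-\beta k},\qquad
\Lambda\int W^{(k)}(x,y)^2f(y)\,dy\le A\delta(x)^22^{(d+\kappa)k}.
$$

*(iii) For all $0<s\le a$,*

$$
|\{f\le a,\ \delta\ge s\}|\le A\,\frac{a\Lambda}{s^{\gamma+1}} .
$$

The proof is given in Section 7.1. We first learn an upper envelope of $f$, and then fit local polynomials using only observations from one level set of that envelope. The kernels thereby follow the valleys of $f$, however thin these are.

**Remark 4.1 (Exceptional points are unavoidable).** Take $d=1$. The densities proportional to $(x-\frac12)^2$ and $(x-\frac12)^2+a$ have squared Hellinger distance $O(a^{3/2})$. The value at $x=\frac12$ therefore cannot be estimated more accurately than $n^{-2/3}$, which is much larger than $\lambda$ when $\beta>2$. Property (iii) controls the volume of such points.

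### 4.2 Products of residuals

Build a band $(\hat f_i,\delta_i)$ for each density, and let $u_i=(f_i-\hat f_i)/\delta_i$ be the normalized residual. Put

$$
\theta=\frac{\beta-\kappa}{2\beta+d}.
$$

**Proposition 4.2 (Products of residuals).** *Condition on bands that satisfy (i) and (ii). Let $1\le J\le L$, and let $i_1,\dots,i_J$ be indices, possibly repeated. Let $E$ be a known set on which $\delta_{i_1},\dots,\delta_{i_J}\le s$, and let $w$ be a known function with $|w|\le1$. Then $\int_Ew\,u_{i_1}\cdots u_{i_J}$ can be estimated from the Poisson processes with root mean squared error at most*

$$
C^J\,|E|^{1-\theta}s^{\theta(\gamma-1)},
$$

*where $C$ depends only on $\beta,d,B,\kappa$.*

The proof is in Section 7.2. We use this result with $J=3$ in the bulk, and with $J$ up to order $\log n$ near the zeros.

### 4.3 The estimator

Let $\phi(v)=\prod_iv_i^{\alpha_i}$, $f=(f_1,\dots,f_m)$ and $\hat f=(\hat f_1,\dots,\hat f_m)$. For small constants $\zeta,\eta>0$, set $J=\lfloor\zeta L\rfloor$ and $\lambda_+=\lambda n^\eta$. The *regular region* is

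$$
G=\{x:\ \hat f_i(x)\ge\max(2A\delta_i(x),\lambda_+)\ \text{ for all }i\in I\}.
$$

Partition its complement into sets $F_i$, $i\in I$, according to the first index at which the inequality fails. The estimator adds three contributions.

1. On $G$, replace $\phi(f(x))$ by its cubic Taylor polynomial about $\hat f(x)$. Estimate the part of degree at most two by sample means and Lemma A.3. Estimate the cubic part by Proposition 4.2.
2. On $F_i\cap\{\delta_i>\lambda_+\}$, estimate the integral by zero.
3. On $F_i\cap\{\delta_i\le\lambda_+\}$, replace $f_{i'}$ by $\hat f_{i'}$ for $i'\ne i$. Replace $f_i^{\alpha_i}$ by a polynomial of degree $J$ in $u_i$, and apply Proposition 4.2 to its monomials.

Section 7.3 specifies the polynomials and the subdivision of $G$. Any integral that fails to converge absolutely is replaced by zero. When the bands are valid, this has probability zero.

## 5 Related Work

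### 5.1 Smooth functionals

The change of rate at $\beta=d/4$ goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). Our Lemma A.3 is a weighted form of the projection estimator of Laurent (1996). Kerkyacharian and Picard (1996) treated the cubic functional, and Tchetgen et al. (2008) treated integer powers.

Truncating a multiresolution U-statistic according to the product of its resolutions appears in Robins et al. (2008), and is a form of the sparse-grid construction of Smolyak (1963). Proposition 4.2 uses that idea with kernels that depend on the location and with a growing degree.

For two densities bounded below, Krishnamurthy et al. (2014) prove the upper bound $n^{-1/2}+n^{-3\beta/(2\beta+d)}$ and the lower bound $n^{-1/2}+n^{-\sigma}$. Berrett and Samworth (2023) allow small densities under conditions that compare derivatives with the density itself.

### 5.2 Non-smooth functionals

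Polynomial approximation and moment matching were developed for this purpose by Lepski et al. (1999) and Cai and Low (2011). They were applied to discrete distributions by Jiao et al. (2015), Wu and Yang (2016) and, for Rényi entropy, Acharya et al. (2017).

The closest work is Han et al. (2020). For Shannon entropy they obtain the rate $(n\log n)^{-\beta/(\beta+d)}+n^{-1/2}$ over Lipschitz balls with $\beta\le2$. Over Hölder balls they prove the lower bound $\lambda/L^2+n^{-1/2}$, which leaves a logarithmic gap; see also Jiao et al. (2018). Our split into regular and singular regions, and our third lower bound, follow their scheme.

Goldenshluger and Lepski (2022a,b) work with anisotropic classes on $\mathbb R^d$. There the density can spread over an unbounded set, and the rates are different.

### 5.3 Adaptation to low density

Patschkowski and Rohde (2016) obtain pointwise rates that improve where the density is small, for $\beta\le2$. Proposition 4.1 is a substitute that holds for every $\beta$. The removal of high-leverage points in Lemma A.2 is related to the outlier removal of Dunagan and Vempala (2004).

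## 6 Discussion

The risk of a power functional is the sum of a parametric term, a quadratic term and a term caused by zeros of the densities. Degenerate zeros can obstruct pointwise adaptation for $\beta>2$, but they create no further term.

Several questions remain open here. (i) The estimator uses $\beta$ and $B$, and we have not studied adaptation to them. (ii) The construction involves centroids of convex bodies and exact integration, and we make no claim about its running time. (iii) We do not treat unbounded supports or anisotropic smoothness.

## 7 Proofs

### 7.1 Proof of Proposition 4.1

**Kernels.** Compute the envelope $\rho$ of Lemma A.1 from the first sample, and work on the event of that lemma. For $a\in2^{\mathbb Z}$ let $\Omega_a=\{a/2<\rho\le a\}$. Only $O(L)$ of these sets are nonempty.

For each $j\ge0$, Lemma A.2 applied to $\Omega_a$ gives $W_j$ and $t_j$ on $\Omega_a$. Put $V_j=at_j$ on $\Omega_a$, so that $V_j\ge\lambda$. By (2), Lemma A.2 and the bound $f\le a$ on $\Omega_a$,

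$$
\Big|\int W_j(x,y)f(y)\,dy-f(x)\Big|\lesssim b_j,\qquad \int W_j(x,y)^2f(y)\,dy\lesssim b_j^{1-\gamma}V_j(x).\tag{3}
$$

**Choice of scale.** Call $j$ *admissible* at $x$ if

$$
\Lambda V_{j+k}(x)\le2^{\kappa k}b_j^{\gamma+1}\quad\text{for all }k\ge0 .
$$

The case $k=0$ forces $b_j\ge\lambda$. Let $j_1$ be the largest $j$ with $b_j^{\gamma+1}\ge\Lambda$.

If some $j\ge j_1$ is admissible, let $j(x)$ be the largest one and set $W^{(k)}=W_{j(x)+k}$. Then (3) gives (ii).

Otherwise set $j(x)=j_1$, and let $W^{(k)}(x,\cdot)$ be the reproducing kernel of $\mathcal P$ in $L^2(Q_{j_1+k}(x))$, extended by zero. By scaling, these kernels satisfy (3) with $B$ in place of $V_j$. Since $\Lambda\le b_{j_1}^{\gamma+1}$, (ii) holds again. In both cases $\delta$ has the stated range.

**Centre.** The kernel $W^{(0)}(x,\cdot)$ has the form $\sum_{l=1}^De_l(x)e_l(\cdot)\mathbf 1_E(\cdot)$, where $(e_l)$ is an orthonormal basis of $\mathcal P$ in $L^2(E)$. The set $E$ is either a cube or one of the sets $E_k$ in the proof of Lemma A.2.

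Only $O(nL^2)$ sets $E$ occur. Indeed, there are $O(n)$ cubes with $b_j\ge\lambda$ and $O(L)$ levels $a$. Moreover, admissibility gives $2^k\le t_j(x)\le1/(\lambda\Lambda)$ when $E=E_k$.

Let $a_E$ be the known bound for $f$ on $E$, namely $a$ or $B$. For $Y\sim f$, the variable $e_l(Y)\mathbf 1_E(Y)$ has variance at most $a_E$. The median-of-means estimator of its mean has error $O(\sqrt{a_E\Lambda})$ with probability at least $1-n^{-4}$ (Lugosi and Mendelson, 2019, Theorem 2). We compute these estimators from the second sample. By a union bound, all are this accurate with probability at least $1-n^{-2}$.

Substitute them in $\sum_le_l(x)\int_Ee_lf$. By Cauchy–Schwarz, the squared error is at most a constant times

$$
a_E\Lambda\sum_le_l(x)^2=a_E\Lambda\int W^{(0)}(x,y)^2\,dy\lesssim\delta(x)^2 .
$$

The last step uses Lemma A.2 and admissibility, or the definition of $j_1$. Let $\hat f(x)$ be the resulting value, clipped to $[0,B]$. Together with the bias bound in (ii), this proves (i).

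**Tail bound.** We may assume $s\le b_{j_1}$, since otherwise the set in (iii) is empty. We may also assume $a\ge\lambda$, since otherwise the right side of (iii) exceeds $1$.

Let $j$ be the smallest index with $b_j<s$. Then $j>j_1$ and $b_j\asymp s$. If $\delta(x)\ge s$, then $j$ is not admissible at $x$.

By Lemma A.2, $|\Omega_{a'}\cap\{V_{j+k}>y\}|\le a'/y$. Summing over the dyadic levels $a'\le2C_2a$, with $C_2$ as in Lemma A.1, and over $k\ge0$ gives

$$
|\{\rho\le C_2a,\ \delta\ge s\}|\lesssim\sum_{k\ge0}\frac{a\Lambda}{2^{\kappa k}b_j^{\gamma+1}}\lesssim\frac{a\Lambda}{s^{\gamma+1}} .
$$

Finally, Lemma A.1 gives $|\{f\le a,\ \rho>C_2a\}|\lesssim\Lambda/a^\gamma\le a\Lambda/s^{\gamma+1}$. This proves (iii). ∎

### 7.2 Proof of Proposition 4.2

By thinning, we obtain independent Poisson processes $\mathcal N_1,\dots,\mathcal N_J$ with intensities $nf_{i_l}/J$. Using the kernels built for $f_{i_l}$, define

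$$
Y_{l,k}(x)=\frac1{\delta_{i_l}(x)}\Big(\frac Jn\int W^{(k)}(x,y)\,\mathcal N_l(dy)-\hat f_{i_l}(x)\Big).
$$

Put $Z_{l,0}=Y_{l,0}$ and $Z_{l,k}=Y_{l,k}-Y_{l,k-1}$ for $k\ge1$. Properties (i) and (ii), with $J/n\le\Lambda$, give for almost every $x$

$$
|\mathbb EZ_{l,k}|\le C2^{-\beta k},\qquad\sum_{k\ge0}\mathbb EZ_{l,k}=u_{i_l},\qquad(\mathbb EZ_{l,k}^2)^{1/2}\le C2^{(d+\kappa)k/2}.
$$

For $\mathbf k\in\{0,1,\dots\}^J$ write $|\mathbf k|=\sum_lk_l$. Given a real number $N\ge0$, the estimator is

$$
U=\int_Ew(x)\sum_{|\mathbf k|\le N}\ \prod_{l=1}^JZ_{l,k_l}(x)\,dx .
$$

The factors in each product are independent. Hence the bias is at most

$$
|E|\,C^J\sum_{|\mathbf k|>N}2^{-\beta|\mathbf k|}\le|E|\,2^{-(\beta-\kappa)N}\Big(\frac C{1-2^{-\kappa}}\Big)^J .
$$

At each $x$, the root mean square of the integrand is at most

$$
C^J\sum_{|\mathbf k|\le N}2^{(d+\kappa)|\mathbf k|/2}\le2^{(d/2+\kappa)N}\Big(\frac C{1-2^{-\kappa/2}}\Big)^J .
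$$

Let $j_0$ be the smallest index with $b_{j_0}\le s$. For $x\in E$, the integrand depends only on the points in $Q_{j_0}(x)$. The integrals over distinct cubes of $\mathcal Q_{j_0}$ are therefore independent. Also $\sum_Q|E\cap Q|^2\le|E|2^{-j_0d}$. With $M=|E|2^{j_0d}$, the root mean squared error is thus at most

$$
C^J|E|\Big(2^{-(\beta-\kappa)N}+M^{-1/2}2^{(d/2+\kappa)N}\Big).
$$

If $M\ge1$, choose $N$ with $2^{(2\beta+d)N}=M$. Both terms in the bracket then equal $M^{-\theta}$. If $M<1$, use the estimate $0$, whose error is at most $A^J|E|\le A^J|E|M^{-\theta}$. The claim follows from $2^{-j_0d}\le s^{\gamma-1}$. ∎

### 7.3 Proof of Theorem 3.1: upper bound

**Choice of $\kappa$.** Let

$$
q=\min\Big\{1-\theta,\ \frac{3+\theta(\gamma-1)}{\gamma+1}\Big\}.
$$

The first entry exceeds $1/2$. As $\kappa\to0$, we have $\theta\to1/(\gamma+1)$, so the second entry tends to $(4\gamma+2)/(\gamma+1)^2$. This limit exceeds $\sigma$, because

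$$
(4\gamma+2)(\gamma+3)-4(\gamma+1)^2=6\gamma+2>0 .
$$

Fix $\kappa$ so that $q>\min(1/2,\sigma)$.

The event that some band is invalid contributes $O(1/n)$ to the risk. We condition on valid bands and add the errors of the pieces by Minkowski's inequality.

Call a quantity *negligible* if it is $O(n^{-c}\psi_n)$ for some $c>0$. This property survives multiplication by powers of $L$. The quantities $\Lambda$, $\Lambda^q$ and $n^{-c}\lambda^{\alpha_i}$, for $i\in I$, are negligible.

**Step 1: terms of degree at most two on $G$.** For $i\in I$, let $a_i$ be the dyadic number with $a_i/2<\hat f_i\le a_i$. It lies in $[\lambda_+,2B]$. For $i\notin I$, let $a_i=1$. These values partition $G$ into sets $G_a$, indexed by $a=(a_1,\dots,a_m)$. Write $a^\alpha=\prod_ia_i^{\alpha_i}$.

On $G_a$ we have $f_i,\hat f_i\lesssim a_i$ for all $i$, and $|f_i-\hat f_i|\le\hat f_i/2$ for $i\in I$. Hence, for $v$ on the segment from $\hat f(x)$ to $f(x)$,

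$$
|\partial^\nu\phi(v)|\lesssim a^{\alpha-\nu},\qquad|\nu|\le4 .\tag{4}
$$

Expand the quadratic Taylor polynomial about $\hat f(x)$ as

$$
\omega_0+\sum_i\omega_if_i+\sum_{i,i'}\omega_{ii'}f_if_{i'} .
$$

Its coefficients are known functions of $x$, with $|\omega_i|\lesssim a^\alpha/a_i$ and $|\omega_{ii'}|\lesssim a^\alpha/(a_ia_{i'})$.

We estimate $\int_{G_a}\omega_if_i$ by summing $\omega_i/n$ over the Poisson points in $G_a$. The error is $O(a^\alpha(a_in)^{-1/2})$. We estimate $\int_{G_a}\omega_{ii'}f_if_{i'}$ by Lemma A.3. If $a_i\le a_{i'}$, the error is at most a constant times

$$
a^\alpha\big(a_i^{\sigma-2}n^{-\sigma}+a_i^{-1/2}n^{-1/2}\big).
$$

The sums over the coordinates other than $i$ are convergent geometric series. The total error of this step is therefore at most a constant times

$$
\sum_i\sum_{a_i}\Big(a_i^{\alpha_i+\sigma-2}n^{-\sigma}+a_i^{\alpha_i-1/2}n^{-1/2}\Big).
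$$

For $i\notin I$ only $a_i=1$ occurs. For $i\in I$, a sum in which $a_i$ has a positive exponent is $O(n^{-\sigma})$ or $O(n^{-1/2})$, respectively. A sum with a nonpositive exponent is at most $O(L)$ times the value of its summand at $a_i=\lambda$. Since $1/n\le\lambda^\gamma$, these values are at most

$$
\lambda^{\alpha_i+2(\gamma-1)/(\gamma+3)}\qquad\text{and}\qquad\lambda^{\alpha_i+(\gamma-1)/2},
$$

and both are negligible. Step 1 thus contributes $O(\psi_n)$.

**Step 2: cubic terms and remainder on $G$.** Subdivide each $G_a$ according to the values of $\delta_1,\dots,\delta_m$. This gives $O(L^{2m})$ cells in total. Fix a cell $E$. Let $\tau=\max_{i'}\delta_{i'}/a_{i'}\le1$, and let $i$ attain the maximum. Then

$$
|E|\lesssim\frac{\Lambda}{a_i^\gamma\,\tau^{\gamma+1}} .\tag{5}
$$

For $i\in I$ this follows from (iii), since $f_i\le2a_i$ and $\delta_i=\tau a_i$ on $E$. For $i\notin I$ it holds because $a_i=1$ and $\tau^{\gamma+1}\lesssim\Lambda$.

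By (4), each cubic Taylor term is a product of three normalized residuals, with a known coefficient of size $O(a_i^{\alpha_i}\tau^3)$. All widths on $E$ are $O(\tau)$. The Taylor remainder is $O(a_i^{\alpha_i}\tau^4)$. By Proposition 4.2, the error on $E$ is at most a constant times

$$
a_i^{\alpha_i}\Big(\tau^{3+\theta(\gamma-1)}|E|^{1-\theta}+\tau^4|E|\Big)\lesssim a_i^{\alpha_i}\big(\tau^{\gamma+1}|E|\big)^q\lesssim a_i^{\alpha_i-\gamma q}\Lambda^q .
$$

Here we used $q\le1-\theta$, then $q(\gamma+1)\le3+\theta(\gamma-1)\le4$, and finally (5).

If $i\notin I$ or $\alpha_i\ge\gamma q$, the last expression is $O(\Lambda^q)$. Otherwise $a_i\ge\lambda_+$ bounds it by $\lambda^{\alpha_i}n^{-\eta(\gamma q-\alpha_i)}$. The sum over all cells is negligible.

**Step 3: wide bands near zero.** Fix $i\in I$. By (iii),

$$
|\{f_i\le3A\delta_i,\ \delta_i=s\}|\lesssim(\lambda/s)^\gamma .
$$

Summing over the possible values of $\delta_i$ gives, for any $s_0\ge\lambda$,

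$$
\int_{\{f_i\le3A\delta_i,\ \delta_i\ge s_0\}}\delta_i^{\alpha_i}\lesssim
\begin{cases}\lambda^{\alpha_i}(\lambda/s_0)^{\gamma-\alpha_i}&\text{if }\alpha_i<\gamma,\\ L\Lambda&\text{if }\alpha_i\ge\gamma .\end{cases}\tag{6}
$$

On $F_i\cap\{\delta_i>\lambda_+\}$ we have $\hat f_i<2A\delta_i$. Hence $f_i\le3A\delta_i$ and $\phi(f)\lesssim\delta_i^{\alpha_i}$. By (6) with $s_0=\lambda_+$, the error of estimating this integral by zero is negligible.

**Step 4: narrow bands near zero.** On $E=F_i\cap\{\delta_i\le\lambda_+\}$ we have $f_i,\hat f_i\lesssim\lambda_+$. Put $w=\prod_{i'\ne i}\hat f_{i'}^{\alpha_{i'}}$, which is bounded. All widths are $O(\Lambda^{1/(\gamma+1)})$, and positive powers are Hölder continuous on $[0,B]$. Replacing $\phi(f)$ by $wf_i^{\alpha_i}$ therefore costs

$$
O(\lambda_+^{\alpha_i}n^{-c_0}),\tag{7}
$$

where $c_0>0$ does not depend on $\zeta$ or $\eta$.

For $x\in E$, we approximate $v^{\alpha_i}$ by a polynomial $P_x$ of degree $J$, chosen in one of two ways.

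*Case $\hat f_i<2A\delta_i$.* Take the best approximation on $[0,3A\delta_i]$, an interval that contains both $f_i$ and $\hat f_i$. By (F1), the error is $O(J^{-2\alpha_i}\delta_i^{\alpha_i})$. By (6) with $s_0=\lambda$, its integral is

$$
O\big((\lambda/L^2)^{\alpha_i}+L\Lambda\big)=O(\psi_n).
$$

*Case $\hat f_i\ge2A\delta_i$.* Take the Taylor polynomial about $\hat f_i$. Here $|f_i/\hat f_i-1|\le1/2$, and the coefficients $\binom{\alpha_i}{l}$ are bounded in $l$. The error is therefore

$$
O(\lambda_+^{\alpha_i}2^{-J}).\tag{8}
$$

In both cases $P_x(f_i(x))$ is a polynomial in $u_i(x)$ with known coefficients of size $O(5^J\lambda_+^{\alpha_i})$. In the first case this follows from (F3), and in the second from $\delta_i\le\hat f_i$. Apply Proposition 4.2 to each nonconstant monomial. The total estimation error is

$$
O\big(C_*^J\,\lambda_+^{\alpha_i+\theta(\gamma-1)}\big),\tag{9}
$$

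where $C_*>1$ does not depend on $\zeta$ or $\eta$.

Choose $\zeta\in(0,1)$ with $\zeta\log C_*\le\theta(\gamma-1)/(2\gamma)$. Each of (7), (8) and (9) is then $O(\lambda^{\alpha_i}n^{C\eta-c})$, with $c,C>0$ independent of $\eta$. For a sufficiently small $\eta$, all three are negligible. Adding the four steps gives $R_n\lesssim\psi_n$. ∎

### 7.4 Proof of Theorem 3.1: lower bound

Fixing all densities but $f_i$ to be uniform reduces the problem to estimating $\int f^{\alpha_i}$. If all exponents equal $1$, taking all densities equal reduces it to estimating $\int f^m$ from $mn$ observations. It therefore suffices to treat $T(f)=\int f^\alpha$ with $\alpha\ne1$.

For a function $g$ on $\mathcal X$, let $g_Q$ be its copy translated and dilated to the cube $Q$. All densities below lie in $\mathcal H$ once $B_0$ is large enough. The first two bounds are classical, and we include their short proofs.

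**The term $n^{-1/2}$.** Fix a nonzero smooth $g$ supported in the interior of $\mathcal X$, with $\int g=0$ and $|g|\le1/2$. The map $t\mapsto T(1+tg)$ is strictly convex or strictly concave on $[0,1]$, and its derivative vanishes at $0$. Its derivative at $1/2$ is therefore nonzero. The densities with $t=1/2$ and $t=1/2+n^{-1/2}$ have $\chi^2$-divergence $O(1/n)$. Le Cam's two-point bound gives $R_n\gtrsim n^{-1/2}$.

**The term $n^{-\sigma}$.** With the same $g$ and independent uniform signs $\epsilon_Q$, let

$$
f_\epsilon=1+b_j\sum_{Q\in\mathcal Q_j}\epsilon_Qg_Q .
$$

A second-order expansion gives $|T(f_\epsilon)-T(1)|\gtrsim b_j^2$ for every $\epsilon$. The likelihood ratio of this mixture to the uniform model has second moment

$$
\mathbb E\Big(1+b_j^22^{-jd}\|g\|_2^2\sum_Q\epsilon_Q\epsilon'_Q\Big)^n\le\exp\big(n^2b_j^{\gamma+3}/32\big).
$$

Take the smallest $j$ with $n^2b_j^{\gamma+3}\le1$. The total variation distance is then below $1/4$, so $R_n\gtrsim b_j^2\asymp n^{-\sigma}$.

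**The term $\Delta=(\lambda/L^2)^\alpha$ for non-integer $\alpha$.** By the first bound we may assume $\Delta\ge n^{-1/2}$. Fix a smooth density $f_0$ supported in $\{x_1>1/2\}$. Now let $g\ge0$ be a nonzero smooth function supported in the interior of $\mathcal X$. Choose $j$ with $b_j\asymp\lambda$, and let $Q$ range over the cubes of $\mathcal Q_j$ in $\{x_1\le1/2\}$. For $\xi_Q\in[0,1]$, define the density

$$
f_\xi=(1-z_\xi)f_0+b_j\sum_Q\xi_Qg_Q,\qquad z_\xi=b_j2^{-jd}\|g\|_1\sum_Q\xi_Q=O(\lambda).
$$

Let $\mu=2nb_j2^{-jd}\|g\|_1$, so that $\mu\asymp L$, and let $J=\lceil\max(4e\mu,3L)\rceil$. Draw the $\xi_Q$ independently, either all from $\nu_0$ or all from $\nu_1$, where these are the measures in (F2).

*Separation.* The mean $\bar z$ of $z_\xi$ is the same under both priors, and

$$
\operatorname{Var}z_\xi\lesssim b_j^{\gamma+1}\asymp\lambda\Lambda=o(1/n).
$$

Since the supports are disjoint,

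$$
T(f_\xi)=(1-z_\xi)^\alpha\int f_0^\alpha+b_j^\alpha2^{-jd}\Big(\int g^\alpha\Big)\sum_Q\xi_Q^\alpha .
$$

The first term differs from $(1-\bar z)^\alpha\int f_0^\alpha$ by $o(\Delta)$ in probability. The second has standard deviation $O(\lambda^\alpha2^{-jd/2})=o(\Delta)$. By (F1) and (F2), its means under the two priors differ by at least $c\Delta$. Thus $T(f_\xi)$ concentrates around two values that are at least $c\Delta$ apart.

*Indistinguishability.* Suppose we observe a Poisson process of intensity $2nf_\xi$. From it we can extract $n$ independent draws, except with probability $o(1)$.

The squared Hellinger distance between two Poisson processes is at most that between their intensities. Replacing $1-z_\xi$ by $1-\bar z$ therefore costs $O(n(z_\xi-\bar z)^2)$ in squared Hellinger distance. This changes each mixture by $o(1)$ in total variation.

After this replacement, the counts in the cubes $Q$ are sufficient and independent, with conditional laws $\operatorname{Poisson}(\mu\xi_Q)$. Expand $e^{-\mu\xi}$ in its power series and cancel the first $J$ moments. The $\ell^1$ distance between the two laws of one count is at most

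$$
\sum_{k>J}\frac{(2\mu)^k}{k!}\le\sum_{k>J}\Big(\frac{2e\mu}k\Big)^k\le2^{-J}\le n^{-2}.
$$

There are $O(n)$ cubes, so the two mixtures are $o(1)$ apart in total variation.

An estimator whose risk is a small enough multiple of $\Delta$ would, by Chebyshev's inequality, distinguish the two priors with total error at most $1/2$. This is impossible, so $R_n\gtrsim\Delta$. Taking $\alpha=\alpha_*$ completes the proof. ∎

### 7.5 Proof of Corollary 3.1

By Jensen's inequality and $f\le B$, the integral $\int f^\alpha$ lies between $1$ and $B^{\alpha-1}$. The logarithm is bi-Lipschitz on this interval. Hence $H_\alpha$ and $\int f^\alpha$ have the same minimax rate.

The third term of $\psi_n$ is $n^{-\alpha/\gamma}$ times a negative power of $L$. It therefore dominates exactly when $\alpha/\gamma<\min(1/2,\sigma)$, which is the condition $\alpha<\alpha_c$. Finally, $\sigma<1/2$ exactly when $\beta<d/4$. ∎

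## Appendix A: Auxiliary Results

**Lemma A.1 (Envelope).** *There is a constant $C_2$ with the following property. From $n$ draws of $f\in\mathcal H$ one can construct $\rho:\mathcal X\to[\lambda,B]$ such that, with probability at least $1-n^{-2}$, we have $f\le\rho$ and*

$$
|\{f\le a,\ \rho>C_2a\}|\lesssim\Lambda/a^\gamma\qquad\text{for all }a\ge\lambda .
$$

*Proof.* Consider the $O(n)$ cubes $Q\in\mathcal Q_j$ with $b_j\ge2^{-\beta}\lambda$. Each class $\mathcal S_Q=\{Q\cap\{p>0\}:p\in\mathcal P\}$ has VC dimension at most $D$. Let $P$ and $P_n$ be the true and empirical measures.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For such a class, with probability at least $1-n^{-4}$, they bound both $(P-P_n)/\sqrt P$ and $(P_n-P)/\sqrt{P_n}$ uniformly by $C\sqrt\Lambda$. By a union bound, with probability at least $1-n^{-2}$,

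$$
P(S)\le2P_n(S)+C_1\Lambda,\qquad P_n(S)\le2P(S)+C_1\Lambda\tag{10}
$$

for all these cubes and all $S\in\mathcal S_Q$. We work on this event.

For $Q\in\mathcal Q_j$, let $\mathcal K_Q$ be the set of $p\in\mathcal P$ that are nonnegative on $Q$ and satisfy

$$
\int_Sp\le2P_n(S)+2C_0b_j|S|+C_1\Lambda\qquad\text{for all }S\in\mathcal S_Q .
$$

This set is closed and convex. It is bounded, by the constraint $S=Q$. It has nonempty interior, since it contains every $p$ with $0\le p\le2C_0b_j$ on $Q$.

Let $c_Q\in\mathcal K_Q$ be its centroid. A convex body $\mathcal K\subset\mathbb R^D$ with centroid $c$ satisfies $\mathcal K-c\subset-D(\mathcal K-c)$ (Bonnesen and Fenchel, 1934). So for each $p\in\mathcal K_Q$, the polynomial $c_Q-(p-c_Q)/D$ lies in $\mathcal K_Q$ and is nonnegative on $Q$. That is, $p\le(D+1)c_Q$ on $Q$.

By (2), the polynomial $\bar p=p_Q+C_0b_j$ satisfies $f\le\bar p\le f+2C_0b_j$ on $Q$. By (10), it belongs to $\mathcal K_Q$. Hence $f\le(D+1)c_Q$ on $Q$. It follows that

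$$
\rho(x)=\max\Big\{\lambda,\ \min\big\{B,\ (D+1)\min_jc_{Q_j(x)}(x)\big\}\Big\}
$$

is an upper bound for $f$.

For the tail bound, let $S=Q\cap\{c_Q>8\bar p+4C_0b_j\}$, which belongs to $\mathcal S_Q$. Since $c_Q\in\mathcal K_Q$, (10) gives

$$
\int_Sc_Q\le\int_S(4\bar p+2C_0b_j)+3C_1\Lambda\le\frac12\int_Sc_Q+3C_1\Lambda .
$$

Thus $\int_Sc_Q\le6C_1\Lambda$.

Set $C_2=\max\{B,(D+1)(8+20C_0)\}$. For $a>1$ the set in the statement is empty. For $\lambda\le a\le1$, let $j$ be the smallest index with $b_j\le a$, and let $Q\in\mathcal Q_j$. If $x\in Q$ has $f(x)\le a$ and $\rho(x)>C_2a$, then $c_Q(x)>(8+20C_0)a$, and so $x\in S$. By Markov's inequality, these points have measure $O(\Lambda/a)$ in each cube. There are $2^{jd}\asymp a^{1-\gamma}$ cubes, which gives the claim. ∎

**Lemma A.2 (Kernels on an arbitrary set).** *Let $\Omega\subset\mathcal X$ be measurable and let $j\ge0$. For almost every $x\in\Omega$ there are a number $t_j(x)\ge1$ and a function $W_j(x,\cdot)$ supported in $\Omega\cap Q_j(x)$ such that*

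$$
\int W_j(x,y)p(y)\,dy=p(x)\quad\text{for all }p\in\mathcal P,
$$

$$
\int|W_j(x,y)|\,dy\le\sqrt{2D},\qquad\int W_j(x,y)^2\,dy\le2D\,2^{jd}\,t_j(x).
$$

*Moreover, $|\{x\in\Omega:t_j(x)\ge y\}|\le1/y$ for all $y>0$.*

*Proof.* Fix $Q\in\mathcal Q_j$ and let $E_0=\Omega\cap Q$. As long as $|E_k|>0$, the inner product of $L^2(E_k)$ is nondegenerate on $\mathcal P$. Let $K_k$ be the corresponding reproducing kernel, and set

$$
E_{k+1}=\{x\in E_k:\ K_k(x,x)>2D/|E_k|\}.
$$

Since $\int_{E_k}K_k(x,x)\,dx=D$, we have $|E_{k+1}|\le|E_k|/2$. Hence almost every $x\in E_0$ lies in some $E_k\setminus E_{k+1}$ with $|E_k|>0$. For such $x$, put

$$
W_j(x,y)=K_k(x,y)\mathbf 1_{E_k}(y),\qquad t_j(x)=|Q|/|E_k|\ge2^k .
$$

This kernel reproduces $\mathcal P$. Its squared $L^2$ norm is $K_k(x,x)\le2D/|E_k|$, and the $L^1$ bound follows by Cauchy–Schwarz.

Finally, $Q\cap\{t_j\ge y\}$ is contained in the first $E_k$ with $|E_k|\le|Q|/y$. Summing over $Q$ gives the last claim. ∎

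**Lemma A.3 (Weighted bilinear functionals).** *Let $f,g\in\mathcal H$, and let $\omega$ be a known function with $|\omega|\le1$. Suppose $f\le a$ and $g\le a'$ on $\{\omega\ne0\}$, where $a,a'\lesssim1$ are known. From independent Poisson processes of intensities $nf/2$ and $ng/2$, the integral $\int\omega fg$ can be estimated with root mean squared error at most a constant times*

$$
\Big(\frac{\sqrt{aa'}}n\Big)^{\sigma}+\sqrt{\frac{aa'(a+a')}n}.
$$

*Proof.* Treating positive and negative parts separately, we may assume $\omega\ge0$. Let $\Pi$ be the orthogonal projection in $L^2(\omega\,dx)$ onto the functions that agree with an element of $\mathcal P$ on each cube of $\mathcal Q_j$. Let $(e_l)$ be an orthonormal basis of its range, which has dimension at most $D2^{jd}$.

Let $X_l$ be $2/n$ times the sum of $\omega e_l$ over the points of the first process. Define $X'_l$ in the same way from the second process. The estimator $\sum_lX_lX'_l$ has mean $\langle\Pi f,\Pi g\rangle$. By (2), its bias has absolute value

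$$
|\langle f-\Pi f,\ g-\Pi g\rangle|\le C_0^2b_j^2 .
$$

The covariance matrices $\Sigma,\Sigma'$ of $X,X'$ have operator norms at most $2a/n$ and $2a'/n$. Their means $\mu,\mu'$ have Euclidean norms at most $a$ and $a'$. By independence, the variance of the estimator is

$$
\operatorname{tr}(\Sigma\Sigma')+\mu'^\top\Sigma\mu'+\mu^\top\Sigma'\mu\lesssim\frac{2^{jd}aa'}{n^2}+\frac{aa'(a+a')}n .
$$

Choosing $j$ with $b_j^{\gamma+3}\asymp aa'/n^2$ completes the proof. ∎
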